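# Clones versus Split Variables: A Sharp Threshold for Node Splitting in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting nodes to reduce a Bayesian network to treewidth $w$ incurs two costs. Split variables enlarge the space of a branch-and-bound search, and clones loosen its bound. We ask whether one split network can be nearly optimal for both, and find a sharp threshold at treewidth $\lfloor 3w/2\rfloor$. First, we show that below this width, one of the two costs must in the worst case exceed its width-$w$ optimum by a factor $\Theta(\sqrt n)$, where $n$ is the number of variables. Second, we show that at this width, one can split the minimum number of variables while staying within a factor of the minimum number of clones that depends only on $w$. Finally, we give a polynomial-time strategy, for each fixed $w$, that approximates both costs at once within constant factors.

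## 1 INTRODUCTION

Choi, Chavira, and Darwiche (2007) showed that a mini-bucket bound (Dechter & Rish, 2003) is the result of exact inference in a network whose nodes have been split. They also observed that a search for a most probable explanation (MPE) needs to branch only on the variables that were split. A splitting strategy therefore has two goals: few split variables, for a small search space, and few clones, for a tight bound. They compared a heuristic for each goal. Each heuristic won on its own measure and lost on the other.

We ask in this paper whether that conflict belongs to the heuristics or to the problem. Suppose that treewidth $w$ can be reached by splitting $s$ variables and, in an unrelated way, by introducing $c$ clones. How much treewidth is needed to get about $s$ split variables and about $c$ clones in the same network?

The answer is exactly $\lfloor 3w/2\rfloor$. At any smaller width the conflict is real, and in the worst case nothing does substantially better than optimizing one cost and ignoring the other. At that width the conflict disappears, up to a factor independent of the network. Moreover, the set of variables to be split can be chosen first, without regard to clones.

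Section 2 defines the two costs and reviews earlier work. Sections 3 and 4 treat the two sides of the threshold. Section 5 turns the positive result into a splitting strategy, and Section 6 concludes. The proofs are collected in two appendices.

## 2 TWO COSTS OF SPLITTING

The *family* of a variable consists of the variable and its parents. The moral graph $G$ of a network $N$ makes each family a clique, and the treewidth of $N$ is that of $G$. We use the terms jointree, cluster and separator for a tree decomposition, its bags, and the intersections of adjacent bags. Throughout, $w\ge1$ and every family has at most $w+1$ variables, since otherwise no splitting reaches treewidth $w$.

**Definition 1** *A split network $N'$ of $N$ is given by partitioning, for each variable $X$, the families that contain $X$. Each block uses its own copy of $X$. The block with the family of $X$ keeps the original. The other copies, called clones, are roots with uniform priors. We write $c(N')$ for the number of clones and $s(N')$ for the number of variables that have a clone.*

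**Definition 2** *Let $s_w$ and $c_w$ be the minima of $s(N')$ and of $c(N')$ over the split networks of $N$ with treewidth at most $w$. When $N$ has treewidth above $w$, the simultaneous ratio of a split network $N'$ is*
$$\max\{\,s(N')/s_w,\ c(N')/c_w\,\}.$$

Note that $s_w\le c_w$. A set $\mathbf Z$ is a *$w$-cutset* if $G-\mathbf Z$ has treewidth at most $w$ (see Bidyuk & Dechter, 2004). The split variables of any split network of treewidth at most $w$ form a $w$-cutset. Conversely, *fully* splitting a $w$-cutset, with one clone for each outgoing edge, gives treewidth at most $w$. Hence $s_w$ is the size of a smallest $w$-cutset.

The same relaxation was used by Ramírez and Geffner (2007), under the name of variable renaming, and each cost has been studied separately in graph algorithms. For fixed $w$, a smallest $w$-cutset can be approximated within a constant factor (Fomin, Lokshtanov, Misra, & Saurabh, 2012), and indeed within $O(\log(w+1))$ (Gupta, Lee, Li, Manurangsi, & Włodarczyk, 2019). Splitting a graph to treewidth $w$ is fixed-parameter tractable in the number of splits (Baumann, Pfretzschner, & Rutter, 2023). Kumar, Kumar, Kundu, and Saurabh (2026) classify the complexity of each objective when the target is a forest or a pseudoforest. We know of no earlier simultaneous guarantee for $w\ge2$, and of no constant-factor approximation of $c_w$ in that range.

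## 3 BELOW THE THRESHOLD

Consider a root $Z$ and $q$ *rings*. A ring is a chain $V_1\to\cdots\to V_q$ of children of $Z$, closed by a leaf with parents $V_1$ and $V_q$. The following are three ways to split this network.

| Splitting | Treewidth | Split variables | Clones |
|---|---|---|---|
| Fully split $Z$ | 2 | 1 | $q^2$ |
| One copy of $Z$ per ring, and each ring opened at $V_1$ | 2 | $q+1$ | $2q-1$ |
| One copy of $Z$ per ring | 3 | 1 | $q-1$ |

The last row combines the advantages of the first two, at one more unit of width. This unit cannot be saved, and with thicker rings it grows to $\lfloor w/2\rfloor$ units.

**Theorem 1** *Fix $w\ge2$. For all large $q$ there is a network with $\Theta(q^2)$ variables, $1\le s_w\le w$ and $c_w\le wq$, in which every split network of treewidth less than $\lfloor 3w/2\rfloor$ has at least $q/2$ split variables or $\Omega(q^2)$ clones.*

## 4 AT THE THRESHOLD

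Our main result is that no network needs more width than the rings do.

**Theorem 2** *Let $\mathbf Z$ be any $w$-cutset of a network $N$. There is a split network of treewidth at most $\lfloor 3w/2\rfloor$ that splits only variables in $\mathbf Z$ and has at most*
$$(2w)^{O(w)}\,(c_w+|\mathbf Z|)$$
*clones.*

For a smallest cutset, this gives at most $s_w$ split variables and $(2w)^{O(w)}c_w$ clones. Search in this network branches only on $\mathbf Z$. Since further splitting can only loosen the MPE bound (Choi et al., 2007, Corollary 1), its bound at every search node is at least as tight as that of the full split of $\mathbf Z$.

**Corollary 1** *Fix $\tau\ge w\ge2$. Over networks with at most $n$ variables, the worst-case value of the best simultaneous ratio attainable with treewidth at most $\tau$ is*
$$\Theta(\sqrt n)\ \text{ if } \tau<\lfloor 3w/2\rfloor,\qquad O(1)\ \text{ if } \tau\ge\lfloor 3w/2\rfloor .$$

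To see where $3/2$ comes from, imagine a jointree of $G-\mathbf Z$ passing along a long strand of $d$ parallel paths. Suppose that the strand, together with the cutset variables it uses, has treewidth at most $w$. We have two ways to handle it with one copy of each of these variables. We can put both ends of the strand in one cluster and hang the strand from it, which costs $d$ extra units of width. Or we can pass through the strand's own jointree while carrying the rest of the current separator, which costs at most $w-d$ units. The cheaper option costs at most $\lfloor w/2\rfloor$. Most of the proof goes into finding such strands in an arbitrary network and handling what hangs between them.

### 4.1 THE DEPENDENCE ON WIDTH

The factor in Theorem 2 grows quickly with $w$. If a larger multiple of $w$ is allowed, we can determine its order exactly.

**Theorem 3**

*(a) For every $w$-cutset $\mathbf Z$, some split network of treewidth less than $10(w+1)$ splits only variables in $\mathbf Z$ and has $O(w\,(c_w+|\mathbf Z|))$ clones, where the hidden constant is absolute.*

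*(b) For all $\tau\ge w\ge2$, $\alpha\ge1$ and $\varepsilon>0$, there is a network of treewidth above $w$ in which every split network with treewidth at most $\tau$ and at most $\alpha s_w$ split variables has at least $(1-\varepsilon)\,w\,c_w$ clones.*

Thus, once width is plentiful, insisting on a smallest set of split variables costs a factor $\Theta(w)$ in clones in the worst case.

## 5 A NODE-SPLITTING STRATEGY

The proof of Theorem 2 starts from a split network with $c_w$ clones. We do not need to find one, as a greedy pass over a jointree of $G-\mathbf Z$ provides an adequate substitute. We write $O_w$ for bounds whose constants depend only on $w$.

**Theorem 4** *For fixed $w$, one can compute in polynomial time*

*(a) a split network of treewidth at most $\lfloor 3w/2\rfloor$ with $O(\log(w+1))\,s_w$ split variables and $O_w(c_w)$ clones, and*

*(b) a split network of treewidth at most $w$ with $O_w(c_w)$ clones.*

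The proofs of our upper bounds treat families simply as sets of at most $w+1$ variables. They therefore also apply to Markov networks and, with edges as families, to vertex splitting in graphs.

## 6 CONCLUSION

The number of clones and the number of split variables are in polynomial conflict below treewidth $\lfloor 3w/2\rfloor$, and are compatible from that width on. Our guarantees are structural: they count clones, and do not bound the numerical error for particular CPTs. We have not determined the best factor in Theorem 2 at the threshold itself, which lies between $\Omega(w)$ and $(2w)^{O(w)}$.

## A PROOFS

We write $h=\lfloor w/2\rfloor$, so that $w\le 2h+1$ and the threshold is $w+h$. The cluster of a node $t$ is $\mathbf C_t$, and the separator of an edge $e$ is $\mathbf S_e$. We use the following standard facts.

- The clusters meeting a connected set form a subtree, and pairwise intersecting subtrees have a common node.
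- Contracting a connected set preserves a jointree and enlarges no cluster.
- A graph with $v$ vertices and treewidth at most $\tau$ has at most $\tau v$ edges.
- In a rooted jointree, the *top* of a variable is the highest node containing it. A nonempty subset of a cluster lies in the top cluster of one of its members. So if the width is at most $\tau$, at most $1+2^\tau|\mathbf Y|$ subsets of a set $\mathbf Y$ lie within clusters.
- Closing a set of nodes under lowest common ancestors at most doubles it. Each component of the remaining nodes then has at most two neighbors in the set.

We also use a theorem of Thomas (1990), in the form proved by Bellenbaum and Diestel (2002): every graph has a *lean* jointree of minimum width. Lean means the following. For all nodes $t,t'$, possibly equal, and all $\ell$-element sets $\mathbf A\subseteq\mathbf C_t$ and $\mathbf A'\subseteq\mathbf C_{t'}$, there are $\ell$ disjoint paths from $\mathbf A$ to $\mathbf A'$, unless some separator between $t$ and $t'$ has size less than $\ell$.

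### A.1 THE LOWER BOUND

**Proof of Theorem 1** Take a set $\mathbf Z$ of $w-h$ roots, and $q$ rings. In each ring, the parents of $V_i$, for $1\le i\le q$, are $\mathbf Z$ and those of $V_{i-h},\dots,V_{i-1}$ that exist. A closing leaf has the first $h$ and the last $h$ of the $V_i$ as parents.

The clusters $\{V_1,\dots,V_h\}\cup\{V_{i-h},\dots,V_i\}$, followed by the family of the leaf, show that $\mathbf Z$ is a $w$-cutset. If instead each ring gets its own copies of $\mathbf Z$, and its leaf gets clones of $V_1,\dots,V_h$, then the families themselves form a jointree of width $w$. Hence $c_w\le wq$.

Let $N'$ have treewidth at most $\tau=w+h-1$. Call a ring *intact* if none of its $V_i$ is split. In an intact ring, let $\mathbf A_i$ be the set of copies of $\mathbf Z$ in the family of $V_i$. We claim that $\mathbf A_j\neq\mathbf A_k$ whenever $j>h$ and $k\ge j+h$.

Suppose otherwise. Divide $\{V_i:i<j\}$ and $\{V_i:i>j\}$ each into $h$ classes by the residue of $i$ modulo $h$. These $2h$ classes are connected, and the family of the leaf makes them pairwise adjacent. Variable $V_j$ is adjacent to all of them. Each member of the clique $\mathbf A_j$ is adjacent to $V_j$ and the lower classes through the family of $V_j$, and to the upper classes through that of $V_k$. This is a clique minor of order $2h+1+(w-h)=\tau+2$, a contradiction.

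Now divide $V_{h+1},\dots,V_q$ in each intact ring into blocks of $b=h(2^\tau+1)$ consecutive variables, discarding any remainder. A block has more than $2^\tau$ distinct sets $\mathbf A_i$, so it is adjacent to at least $\tau+1$ copies of cutset variables. Suppose there are $p$ blocks and $z$ such copies in all. Contracting the blocks gives $(\tau+1)p\le\tau(p+z)$, so $z\ge p/\tau$.

If fewer than $q/2$ variables are split, then $p\ge (q/2)\lfloor (q-h)/b\rfloor$, and there are at least $z-w=\Omega(q^2)$ clones. In particular, $N$ itself has treewidth above $\tau\ge w$, so $s_w\ge1$. $\square$

### A.2 TAME SETS AND LAYOUTS

Fix a $w$-cutset $\mathbf Z$, which we may assume nonempty, and put $m=c_w+|\mathbf Z|$. Variables outside $\mathbf Z$ are *ordinary*. For a set $\mathcal P$ of families, let $G(\mathcal P)$ be the graph on its variables that makes each family a clique. Let $G_0(\mathcal P)=G(\mathcal P)-\mathbf Z$, and let $\mathbf Z(\mathcal P)$ be the cutset variables in $\mathcal P$.

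Call $\mathcal P$ *tame* if $G(\mathcal P)$ has a jointree of width at most $w$ with $\mathbf Z(\mathcal P)$ in one cluster. Subsets of tame sets are tame.

Given a set $\mathbf X$ of ordinary variables, link two families of $\mathcal P$ if they share an ordinary variable outside $\mathbf X$. The connected classes are the *$\mathbf X$-pieces* of $\mathcal P$. The *boundary* of a piece consists of its variables in $\mathbf X$, and its *interior* of its other ordinary variables. A piece with empty interior is a single family. Otherwise the interior is a component of $G_0(\mathcal P)-\mathbf X$, the boundary is its neighborhood, and the piece consists of the families meeting the interior.

A *layout* of $\mathcal P$ is a splitting of the cutset variables in $\mathcal P$, together with a jointree of width at most $w+h$ for the result. The jointree may mention additional ordinary variables, which can always be deleted. The *cost* of a layout is its number of copies of cutset variables. It *exposes* a set if one cluster contains that set.

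Suppose that layouts of two disjoint sets of families both expose the set of ordinary variables common to their jointrees. Joining the two exposing clusters by an edge then *glues* them into a layout of the union, and the costs add. A layout of all families gives a split network of treewidth at most $w+h$, with no more clones than its cost.

A *tame partition* divides the families of $N$ into tame sets $\mathcal R_1,\dots,\mathcal R_r$, called *regions*. Let $\mathbf X_0$ be the ordinary variables occurring in two or more regions. The *size* of the partition is $r$ plus the number of pairs $(X,i)$ with $X\in\mathbf X_0$ occurring in $\mathcal R_i$. Note that if $\mathbf X\supseteq\mathbf X_0$, then every $\mathbf X$-piece lies in one region.

**Lemma 1** *There is a tame partition of size $O(wm)$.*

**Proof** Take a split network with $c_w$ clones and a rooted jointree for it of width at most $w$. No cluster contains two copies of one variable, since identifying them would save a clone.

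Call a copy *special* if its variable is split or lies in $\mathbf Z$. There are at most $2c_w+|\mathbf Z|$ special copies. Call their tops and the root *heads*, and cut the edge above each head. This leaves $r=O(m)$ subtrees. Assign each family to a subtree with a cluster containing it, and let these classes be the regions.

Every special copy occurring in a subtree lies in its head cluster. So the subtree has at most one copy of each variable, and it shows that its region is tame. If a variable of $\mathbf X_0$ occurs in a region, its copy lies in the head cluster of that subtree or of a child subtree. There are thus at most $2(w+1)r$ pairs to count. $\square$

### A.3 LAYING OUT A SUBTREE

For a set $M$ of jointree nodes, let $\mathbf X(M)$ be the union of their clusters. The next proof contracts disjoint paths between separators of equal size, as in Lagergren (1998). Its use of repeated connection patterns is in the spirit of Bojańczyk and Pilipczuk (2016).

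**Lemma 2** *Let $T$ be a lean jointree of $G_0(\mathcal P)$ of width at most $w$. Let $M$ be a nonempty set of nodes, and $U$ the smallest subtree containing $M$. Suppose every $\mathbf X(M)$-piece of $\mathcal P$ is tame. Then there are a set $M'$ with $M\subseteq M'\subseteq U$ and $|M'|\le(2w)^{O(w)}|M|$, and a collection of $\mathbf X(M')$-pieces, called loose, such that:*

- *the boundary of each loose piece has size at most $w$ and lies in a cluster of $M'$;*
- *the other families have a layout of cost $(2w)^{O(w)}|M|$ that exposes every cluster of $M'$ and mentions no interior variable of a loose piece.*

**Proof** Put $\mathbf X_1=\mathbf X(M)$. For each family, choose a node whose cluster contains its ordinary variables, and assign the family to the nearest node of $U$. We will *mark* nodes, and $M'$ will be the final set of marks.

*Step 1: gaps.* Mark $M$ and all nodes of degree at least three in $U$. A *gap* is a path in $U$ between two marked nodes that has at least one inner node and no marked inner node. Its families are those assigned to its inner nodes.

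For each gap and each variable in one of its end clusters, mark the node of the gap farthest from that end that contains the variable. There are now $O(w|M|)$ marks, and the following property holds. It persists under further marking.

$(*)$ A variable of $\mathbf X_1$ that occurs in a family of a gap lies in all separators of that gap.

*Step 2: processing a gap.* Orient the gap from left to right. Let $\ell$ be its least separator size, and call an edge *tight* if its separator has size $\ell$. Mark the left end of the first tight edge and the right end of the last.

The nodes between two consecutive tight edges form an *atom*. A *run* is a nonempty sequence of consecutive atoms, which we identify with its set of families. For a run $I$, let $\mathbf W_I$ be the intersection of the two tight separators that bound it.

By leanness, $\ell$ disjoint paths, called *rails*, join the first tight separator to the last. Every tight separator meets each rail exactly once. The variables of the rail before the meeting point occur only to the left of that edge, and those after it only to the right. So the portion of a rail between the two separators of a run $I$ is either one variable of $\mathbf W_I$, or a path in $G_0(I)-\mathbf W_I$. No other variable of the rail occurs in $I$. By $(*)$, a rail that meets $\mathbf X_1$ is a single variable.

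Say that $I$ *ties* a triple $(i,j,k)$ of rails, not necessarily distinct, if some $\mathbf W_I$-piece of $I$ has an interior variable on rail $i$ and has variables on rails $j$ and $k$. Enlarging a run can only shrink $\mathbf W_I$, so it preserves this property.

For each triple, scan the atoms from the left. Repeatedly cut off the shortest initial run that ties the triple, stopping after $2w+3$ runs or when none exists. Call the last atom of each such run *critical*. Do the same from the right. Then mark the first and last nodes of all $O(w^4)$ critical atoms.

Each maximal run of noncritical atoms now forms the inner nodes of a gap, which we call *finished*. It has the following property.

$(**)$ If a finished run $I$ ties a triple, then so do $2w+3$ disjoint runs to its left and $2w+3$ disjoint runs to its right.

Indeed, if a scan had cut off fewer runs before reaching $I$, its next run would end inside $I$ and make an atom of $I$ critical.

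The other new gaps contain no tight edge, so their least separator size exceeds $\ell$. Process them recursively. The recursion has depth at most $w+2$ and branching $O(w^4)$, which gives the bound on $|M'|$. At the end, every gap is finished.

*Step 3: lanes.* Let $I$ be a finished run, with left and right separators $\mathbf L$ and $\mathbf R$, and with the rails used when it was created. Rail $j$ meets these separators in variables $L_j$ and $R_j$. Any ordinary variable of $I$ that also occurs in a family outside $I$, or in a marked cluster, lies in $\mathbf L\cup\mathbf R$.

Call a $\mathbf W_I$-piece of $I$ a *lane* if its interior meets $\mathbf L\cup\mathbf R$. For a lane $\mathcal Q$, let $J$ be the rails that contain a variable of $\mathcal Q$, and let $J_1\subseteq J$ be those that meet its interior. The sets $J_1$ of the lanes partition the rails with $L_j\ne R_j$.

*Claim.* $G(\mathcal Q)$ has a jointree of width at most $w$ with a cluster containing $\{L_j:j\in J\}$ and a cluster containing $\{R_j:j\in J_1\}$.

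To prove this, fix $i\in J_1$. Rail $i$ avoids $\mathbf X_1$, so it lies in the interior of one $\mathbf X_1$-piece $\mathcal P^*$. By $(*)$, for every run $I'$, any $\mathbf W_{I'}$-piece of $I'$ whose interior meets rail $i$ is contained in $\mathcal P^*$. In particular $\mathcal Q\subseteq\mathcal P^*$. Each rail of $J$ lies in $G(\mathcal P^*)$, since it meets $\mathcal Q$ and is either a single variable or disjoint from $\mathbf X_1$. As $\mathcal P^*$ is tame, $G(\mathcal P^*)$ has a jointree $T^*$ of width at most $w$.

The *prefix* of rail $j$ is its part up to and including $L_j$, and its *suffix* is its part from $R_j$ on. Let $j,k\in J$ be distinct. Since $I$ ties $(i,j,k)$, so do $2w+3$ disjoint runs to its left. Each such run $I'$ supplies a path in $G(\mathcal P^*)$ between the two prefixes, whose inner variables occur in $I'$ and avoid $\mathbf W_{I'}$. A variable is inner to at most two of these paths, because a variable occurring in three disjoint runs lies in both separators of the middle one.

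Thus no set of at most $w+1$ variables outside the two prefixes separates them. Their subtrees in $T^*$ must intersect, as otherwise an edge between the subtrees would supply such a set. It follows that one cluster of $T^*$ meets all prefixes of $J$. By symmetry, one cluster meets all suffixes of $J_1$.

These prefixes and suffixes are pairwise disjoint, and each contains exactly one variable of $\mathcal Q$, namely its end $L_j$ or $R_j$. Contract each onto that end and delete the variables outside $\mathcal Q$. This proves the claim.

*Step 4: the layout.* Keep the marked nodes, their clusters, and the edges between them. Replace the inside of each finished gap as follows. List its lanes as $\mathcal Q_1,\dots,\mathcal Q_p$. Let $\mathbf F_0=\mathbf L$, and obtain $\mathbf F_a$ from $\mathbf F_{a-1}$ by replacing $L_j$ with $R_j$ for each $j$ in the set $J_1$ of $\mathcal Q_a$. Then $\mathbf F_p=\mathbf R$. Create clusters $\mathbf F_0,\dots,\mathbf F_p$, and join the first and last to the two marked ends.

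If $p\ge1$ then $\ell\le w$, since $\ell=w+1$ would force $\mathbf L=\mathbf R$. To connect $\mathbf F_{a-1}$ with $\mathbf F_a$, take the jointree that the claim gives for $\mathcal Q_a$, with its own copies of the cutset variables, and put $d=|J_1|$.

- If $d\le h$, connect $\mathbf F_{a-1}$ and $\mathbf F_a$ through a cluster $\mathbf F_{a-1}\cup\mathbf F_a$, of size at most $w+h$. Add $\{R_j:j\in J_1\}$ to every cluster of the lane's jointree. Attach it to the new cluster at its cluster containing $\{L_j:j\in J\}$.
- If $d>h$, add $\mathbf F_{a-1}\cap\mathbf F_a$ to every cluster of the lane's jointree. This set has size $\ell-d\le w-h-1\le h$. Join the two clusters of the claim to $\mathbf F_{a-1}$ and $\mathbf F_a$, respectively.

Variables of $\mathbf W_I$ span the whole chain, those of $\mathbf L\setminus\mathbf R$ an initial part, and those of $\mathbf R\setminus\mathbf L$ a final part. The other variables of a lane occur only in its own jointree. So the result is a jointree of width at most $w+h$. There are fewer than $|M'|$ gaps, each with at most $w$ lanes, and each lane costs at most $w+1$.

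It remains to account for the families outside the lanes. Those assigned to a marked node form $\mathbf X(M')$-pieces with boundary in that node's cluster. Those in a finished run $I$ form $\mathbf X(M')$-pieces with boundary in $\mathbf W_I$, which also lies in a marked cluster.

If such a boundary has size $w+1$, then the interior is empty. Otherwise, contracting the interior and completing the cluster to a clique would give a clique of size $w+2$ in a graph of treewidth at most $w$. Such a piece is thus a single family equal to a marked cluster, and is already covered. Declare the remaining pieces loose. $\square$

### A.4 LAYING OUT THE LOOSE PIECES

Consider a rooted jointree $T^*$ of width at most $w$ whose root cluster contains every cutset variable that occurs in $T^*$. Call a node *light* if its cluster has at most $h$ cutset variables, and assume that the root is not light. Descendants of light nodes are light. We call the maximal subtrees of light nodes *pockets*.

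For a pocket $D$, let $\mathbf I_D$ be the variables occurring only in $D$, and let $\mathbf S_D$ be the ordinary variables in the separator above $D$. The sets $\mathbf I_D$ are pairwise disjoint and consist of ordinary variables. A family covered by $T^*$ that meets $\mathbf I_D$ has its ordinary variables in $\mathbf I_D\cup\mathbf S_D$, and its cutset variables in the highest cluster of $D$. Say that $D$ *dominates* a set if more than $h$ members of the set lie in $\mathbf I_D$.

**Lemma 3** *Let $T^*$ be as above and cover the families of $\mathcal Q$. Let $\mathbf B$ be a set of at most $w$ ordinary variables of $\mathcal Q$ that no pocket dominates. Then $\mathcal Q$ has a layout of cost at most $(w+1)^2$ exposing $\mathbf B$.*

**Proof** Let $x$ be a deepest node such that more than $h$ members of $\mathbf B$ occur only in the subtree rooted at $x$. If there is none, let $x$ be the root. In either case $x$ is not light, so its cluster $\mathbf C$ has at most $w-h$ ordinary variables.

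Each component of $T^*-x$ contains at most $h$ members of $\mathbf B\setminus\mathbf C$. Below $x$, this follows from the choice of $x$. Above $x$, it follows from $w-(h+1)\le h$.

At most $w$ components contain such members. Detach each of them, and add its members of $\mathbf B\setminus\mathbf C$ to all of its clusters. Give each detached component, and the remaining tree, its own copies of the cutset variables. Finally, join $x$ and its detached neighbors to a new cluster $\mathbf B\cup(\mathbf C\setminus\mathbf Z)$. This cluster has size at most $2w-h\le w+h+1$. $\square$

**Lemma 4** *Let $\mathcal P$ be tame, and let $\mathbf B$ be a set of at most $w$ of its ordinary variables. Suppose $G_0(\mathcal P)$ has a jointree of width at most $w$ with $\mathbf B$ in one cluster. Then $\mathcal P$ has a layout of cost $(2w)^{O(w)}$ exposing $\mathbf B$.*

**Proof** If $|\mathbf Z(\mathcal P)|\le h$, add $\mathbf Z(\mathcal P)$ to every cluster of the given jointree. Otherwise, let $T^*$ be a jointree showing that $\mathcal P$ is tame, rooted at a cluster containing $\mathbf Z(\mathcal P)$. By Lemma 3, we may assume that some pocket dominates $\mathbf B$. Call a pocket $D$ *near* if $\mathbf I_D$ meets $\mathbf B$. There are at most $w$ near pockets.

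Treat $\mathbf B$ as an additional family. Take a lean jointree $T$ of $G_0(\mathcal P\cup\{\mathbf B\})$ of width at most $w$, rooted at a node $t_0$ whose cluster contains $\mathbf B$. Call an edge of $T$ *open* if a near pocket dominates its separator.

For each near pocket $D$ and each $V\in\mathbf S_D$, walk from $t_0$ toward a cluster containing $V$. Stop on arrival, or just before the first edge that is not open. Let $M$ consist of $t_0$ and the at most $w(w+1)$ stopping nodes. In the subtree $U$ spanned by $M$, every edge is open and every cluster is dominated by a near pocket.

Apply Lemma 2, discard the additional family, and group the loose pieces by boundary. There are at most $2^{w+1}|M'|$ groups. By gluing, it suffices to give each group $\mathcal Q$ a layout of cost at most $(w+1)^2$ exposing its boundary $\mathbf B'$. Choose $t\in M'$ with $\mathbf B'\subseteq\mathbf C_t$. If no pocket dominates $\mathbf B'$, we use Lemma 3. So let a pocket $D$ dominate $\mathbf B'$. It is unique, since $|\mathbf B'|\le2h+1$.

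*Case 1: $D$ is near.* We first show that no piece of $\mathcal Q$ has an interior variable $V\in\mathbf S_D$. Such a $V$ lies in no cluster of $M'$, so the walk toward it stopped before an edge $e$ that is not open. The interior is connected and avoids $\mathbf S_e$, so it occurs only beyond $e$. Hence every member of $\mathbf B'$ occurs beyond $e$. But $t$ is not beyond $e$, so $\mathbf B'\subseteq\mathbf S_e$. This makes $e$ open, a contradiction.

Each nonempty interior is thus connected, adjacent to a variable of $\mathbf I_D$, and disjoint from $\mathbf S_D$. It is therefore contained in $\mathbf I_D$. A piece with empty interior meets $\mathbf I_D$ through $\mathbf B'$. So every family of $\mathcal Q$ meets $\mathbf I_D$, and $|\mathbf Z(\mathcal Q)|\le h$. Adding $\mathbf Z(\mathcal Q)$ to every cluster of $T$ gives the layout.

*Case 2: $D$ is not near.* Then $\mathbf C_t$ is dominated by two different pockets. This forces $|\mathbf C_t|=w+1=2h+2$. Exactly $h+1$ members of $\mathbf C_t$ lie in $\mathbf I_D$, and all of them belong to $\mathbf B'$. Pick $X\in\mathbf B'\cap\mathbf I_D$ and $Y\in\mathbf C_t\setminus\mathbf B'$, so that $Y\notin\mathbf I_D$.

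Leanness, applied to $\mathbf C_t\setminus\{Y\}$ and $\mathbf C_t\setminus\{X\}$, gives a path from $X$ to $Y$ that avoids the rest of $\mathbf C_t$. This path cannot enter the interior of a piece of $\mathcal Q$, since it would have to leave through $\mathbf B'\setminus\{X\}$. So $X$ is its only variable in $\mathcal Q$.

Follow the path to its first variable outside $\mathbf I_D$. As $\mathbf I_D$ misses $\mathbf B$, this subpath uses only edges of $G(\mathcal P)$, and it ends in $\mathbf S_D$. Contract it onto $X$ in $T^*$. The new jointree still covers $\mathcal Q$ and has the same pockets. The other members of $\mathbf B'$ occur where they did before, while $X$ now occurs both inside and outside $D$. Hence no pocket dominates $\mathbf B'$, and Lemma 3 applies. $\square$

**Proof of Theorem 2** Take a tame partition of size $\mu$, and a lean jointree of $G-\mathbf Z$ of width at most $w$. Choose a nonempty set $M$ of at most $\mu$ nodes whose clusters cover $\mathbf X_0$. Every $\mathbf X(M)$-piece lies in a region, so Lemma 2 applies.

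Group the loose pieces by region and boundary. Let $\mathbf Y_i$ be the variables of $\mathcal R_i$ in $\mathbf X(M')$. Then $\sum_i|\mathbf Y_i|\le\mu+|\mathbf X(M')|$. Since boundaries lie within clusters, the number of groups is at most
$$\sum_i\bigl(1+2^w|\mathbf Y_i|\bigr)\le(2w)^{O(w)}\mu .$$
Each group is tame and, with its boundary, satisfies the hypothesis of Lemma 4. Gluing the resulting layouts to that of Lemma 2 gives a layout of all families, of cost $(2w)^{O(w)}\mu$. By Lemma 1, we may take $\mu=O(wm)$. $\square$

**Proof of Corollary 1** Theorem 1 gives the bound $\Omega(\sqrt n)$, and Theorem 2 gives the bound $O(1)$. For the remaining bound, note that $N$ has at most $wn$ edges. Fully splitting a smallest cutset therefore has ratio at most $wn/c_w$. A split network with $c_w$ clones has ratio at most $c_w$. The smaller of these is at most $\sqrt{wn}$. $\square$

### A.5 LARGER WIDTHS

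**Proof of Theorem 3(a)** Put $k=w+1$. Take all jointrees to be rooted, with at most two children per node. Given a set $\mathbf Y$, we can choose at most $|\mathbf Y|/k+1$ heads so that each subtree obtained by cutting above the heads contains the tops of fewer than $3k$ members of $\mathbf Y$. To do so, proceed upward, and make a node a head once the uncut part of its subtree has at least $k$ such tops. Also make the root a head.

Repeat the construction of Lemma 1 with heads chosen in this way for the special copies. We get $r=O(m/k+1)$ regions, which need not be tame. Each subtree contains at most $4k$ special copies. Hence $|\mathbf Z(\mathcal R_i)|\le4k$, and there are at most $6kr=O(m+k)$ pairs $(X,i)$ with $X\in\mathbf X_0$ occurring in $\mathcal R_i$.

Next take a jointree $T$ of $G-\mathbf Z$ of width at most $w$. Choose heads for $\mathbf X_0$, and mark their closure under lowest common ancestors. Let $\mathbf X$ be the union of $\mathbf X_0$ and the marked clusters, so that $|\mathbf X|=O(m+k)$.

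Form a jointree $T'$ by merging each component of unmarked nodes into one node, and keeping only the variables of $\mathbf X$. Its clusters have size at most $5k$. Indeed, a variable of a merged cluster either lies in one of at most two adjacent marked clusters, or belongs to $\mathbf X_0$ and has its top in the component. The boundary of every $\mathbf X$-piece lies in a cluster of $T'$.

Label each piece with a boundary variable whose top cluster in $T'$ contains the whole boundary. Pieces with empty boundary get a dummy label, associated with the root cluster. Grouping by region and label gives $O(m+k)$ groups.

For each group, restrict $T$ to the group's interior variables. To all of these clusters, add the label's cluster in $T'$ and new copies of the group's cutset variables. Attach the result to $T'$ at the label's cluster. All clusters have size at most $k+5k+4k$, and the number of copies is $O(m+k)\cdot\min\{4k,|\mathbf Z|\}=O(km)$. $\square$

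**Proof of Theorem 3(b)** We use a standard consequence of large girth (compare Thomassen, 1983): a graph with $v$ vertices, treewidth at most $\tau$ and girth above $8g+2$ has at most $(1+\tau/g)v$ edges. To see this, consider a component that has a cycle. Grow breadth-first trees simultaneously from a maximal set of vertices at pairwise distance above $2g$. Each tree has depth at most $2g$ and more than $g$ vertices. Contracting the trees creates no loops or parallel edges. So, over all components, at most $\tau v/g$ edges lie outside a spanning forest.

Let $\Gamma=(V,E)$ be a $d$-regular graph of girth above $8g+2$ (Erdős & Sachs, 1963). Create roots $Z_{p,1},\dots,Z_{p,w}$ for each $p\in V$, and a root $X_e$ for each $e\in E$. For each end $p$ of $e$ and each $i\le w$, create a leaf with parents $X_e$ and $Z_{p,i}$.

The $Z_{p,i}$ form a $w$-cutset, so $s_w\le w|V|$. Giving the two ends of each $e$ different copies of $X_e$ yields treewidth at most $w$, with clusters $\{Z_{p,1},\dots,Z_{p,w},X_e\}$ and the families of the leaves. So $c_w\le|E|$.

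Consider a split network as in the statement. At least $|E|-\alpha w|V|$ of the $X_e$ are unsplit. For each $i$, form a graph on the copies of the variables $Z_{p,i}$, in which every unsplit $X_e$ joins the two copies with which it shares a leaf. This graph is a minor of the split moral graph. Its cycles project to closed trails of $\Gamma$, so its girth exceeds $8g+2$. Summing over $i$, the number of clones is at least
$$w\left(\frac{|E|-\alpha w|V|}{1+\tau/g}-|V|\right).$$
Since $|V|=2|E|/d$, this is positive and at least $(1-\varepsilon)w|E|$ for large $g$ and $d$. In particular, the unsplit network has treewidth above $\tau$. $\square$

## B COMPUTING THE SPLIT NETWORK

We compute a tame partition by bottom-up marking, a technique from protrusion decompositions (Kim et al., 2016). The final grouping parallels the treatment of simplicial components by Sharma and Włodarczyk (2026). For fixed $w$, we can test in polynomial time whether a graph has a jointree of width at most $w$ with a given set in one cluster, and find one. It suffices to make the set a clique and apply the algorithm of Bodlaender (1996).

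**Lemma 5** *For fixed $w$ and a given $w$-cutset $\mathbf Z$, a tame partition of size $O_w(m)$ can be computed in polynomial time.*

**Proof** For the analysis only, fix the regions $\mathcal R_i$ and the set $\mathbf X_0$ of Lemma 1.

Take a rooted jointree of $G-\mathbf Z$ of width at most $w$. Let $G_t$ be the subgraph induced by the clusters at or below $t$. Start with $\mathbf X=\emptyset$ and visit the nodes upward. At $t$, look for a *witness*: a component of $G_t-\mathbf X$ such that the set of families meeting it is not tame. If there is one, mark $t$ and add $\mathbf C_t$ to $\mathbf X$.

By induction, once $t$ has been visited, the families meeting any one connected subset of $G_t-\mathbf X$ form a tame set. The witnesses of different marked nodes are disjoint, since a later witness that met $G_t$ while avoiding $\mathbf C_t$ would be such a subset. Every witness meets $\mathbf X_0$, as its families would otherwise lie in one region. So at most $|\mathbf X_0|$ nodes are marked.

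Close the marks under lowest common ancestors and enlarge $\mathbf X$ accordingly. Now $|\mathbf X|=O_w(m)$, and all $\mathbf X$-pieces are tame. Unite each marked cluster with the cluster of its nearest marked proper ancestor, if there is one. These sets form a jointree of width at most $2w+1$, and every nonempty boundary lies in one of them.

The *attachment* of a piece is its boundary together with its cutset variables. Call the piece *simple* if its graph has a jointree of width at most $w$ with the attachment in one cluster. Merge the simple pieces that have the same attachment, and leave every other piece on its own. The resulting parts are tame, and each shares at most $2w+2$ ordinary variables with the others. It remains to count them.

At most $|\mathbf X_0|$ pieces have an interior that meets $\mathbf X_0$. Every other piece lies in some $\mathcal R_i$. Classify these by region and attachment. If $\mathbf Y_i$ denotes the variables of $\mathcal R_i$ in $\mathbf X$, the number of classes is at most
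$$\sum_i2^{w+1}\bigl(1+2^{2w+1}|\mathbf Y_i|\bigr)=O_w(m).$$

Suppose a class had $w+2$ pieces that are not simple. Their interiors are nonempty, so any two attachment variables are joined by $w+2$ internally disjoint paths in $G(\mathcal R_i)$. In a jointree of $G(\mathcal R_i)$ of width at most $w$, any two of them then share a cluster, and so all of them do. This makes the pieces simple, a contradiction. Each class therefore contributes at most $w+2$ parts. $\square$

**Proof of Theorem 4** By Corollary 3(a) of Gupta et al. (2019), for fixed $w$ we can compute in polynomial time a $w$-cutset $\mathbf Z$ of size $O(\log(w+1))\,s_w$. Then $m=O_w(c_w)$. Apply Lemma 5.

For (b), give each region its own copy of every variable it contains. The result has treewidth at most $w$ and $O_w(m)$ clones.

For (a), follow the proof of Theorem 2 with this partition. Its constructions use disjoint paths, connected components, and jointrees of width at most $w$, some of which must be lean. Only leanness needs comment.

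Bellenbaum and Diestel (2002) take a violation of leanness with $t$ and $t'$ as close as possible, and a minimum vertex cut for it that minimizes an additive distance weight. From these they construct a new jointree whose numbers of clusters of each size, listed from the largest size down, are lexicographically smaller. For fixed $w$, this step takes polynomial time. Start from a jointree of width at most $w$, and absorb clusters contained in a neighbor after each step. There are then at most $(n+1)^{w+2}$ possible lists, so the process reaches a lean jointree in polynomial time. $\square$
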